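# Principal Components Bias in General Architectures, and the Limit It Places on Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** On hard tasks with power-law data, a one-layer model reduces its loss at the rate $t^{-\beta}$, with $\beta<1$. Recent work predicts that feature learning improves this exponent. We ask whether any architecture can sustain such an improvement when $t$ counts gradient steps. We consider Gaussian inputs and a dense first layer, followed by an arbitrary network that is trained in an arbitrary way. We prove that the first layer is subject to a principal components bias, which rules out every exponent above $\beta$ while the product of step size and sharpness stays bounded. For deep linear networks trained by online SGD, we remove the assumption on the sharpness. At every depth, width, batch size and constant step size, the loss is almost surely not $o(t^{-\beta})$, so the predicted acceleration can only be transient. The same holds for all polynomial networks when the step size is randomized. We also show that momentum can at most double the exponent, and that gradient flow can exceed it only by sharpening polynomially in time. All these exponents are tight.

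## 1 Introduction

The loss of a neural network often falls as a power of the resources spent on training (Hestness et al., 2017; Kaplan et al., 2020). For a linear model, the exponent is set by the way the target is spread over the principal components of the data. If the components of variance at most $\delta$ carry target energy of order $\delta^\beta$, then gradient descent (GD) has loss of order $t^{-\beta}$ after $t$ steps. The task is called *hard* when $\beta<1$.

Whether a network that learns its features can do better is a basic question in the theory of scaling laws. Using dynamical mean field theory, Bordelon et al. (2025) predicted that on hard tasks feature learning raises the exponent from $\beta$ to $2\beta/(1+\beta)$. Bordelon and Pehlevan (2025) reported improved exponents, as a function of the number of iterations, for deep linear networks trained by online SGD. To our knowledge, no upper limit on the exponent was known that holds across architectures.

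Our starting point is an observation of Hacohen and Weinshall (2022). In a wide deep linear network, the weights along a principal direction move at a rate that is the product of two factors: the variance in that direction, and a *gradient scale matrix* shared by all directions. This *principal components bias* (PC-bias) survives even when the shared matrix drifts far from its initial value. We use the observation to obtain lower bounds. Speeding up a weak direction requires a large gradient scale matrix, and the same matrix then destabilizes the strong directions.

In Section 3.2 we turn this into an inequality for non-linear networks of any width and depth. In Section 3.3 we apply it to scaling laws. In Section 3.4 we show that, for polynomial networks, the sampling noise of SGD enforces the required stability by itself. In Section 3.5 we show that the exponents are attained.

The results have three further consequences, discussed in Section 4.

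**(i) Transient acceleration.** A deep linear network trained with a small step size may follow an improved power law for a long time. Up to constants, it must stop doing so once it catches up with a well-tuned one-layer model.

**(ii) Progressive sharpening.** Any improvement of the exponent under gradient flow forces the sharpness to grow, at a rate that we determine.

**(iii) Depth and conditioning.** Under stable GD, no architecture with a dense first layer removes the linear dependence of the training time on the condition number of the inputs.

## 2 Scientific Background and Previous Work

### 2.1 Scaling Laws in Linear and Deep Linear Models

Rates under power-law spectra are well understood when the features are fixed. See Berthier et al. (2020) for noiseless SGD, Velikanov and Yarotsky (2024) for GD and momentum methods, and Bordelon et al. (2024) and Paquette et al. (2024) for random features. The lower bounds in this literature concern quadratic objectives, so they do not constrain a network whose kernel evolves.

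In the analysis of Bordelon et al. (2025), the kernel grows without bound on hard tasks, and this growth produces the improved exponent. Bordelon and Pehlevan (2025) found the same effect in deep linear networks, using a mean field approximation and simulations. Watanabe et al. (2026) study a gain in training time due to depth in linear networks. Dong et al. (2026) ask whether feature learning changes the exponents of a quadratic random feature model. Each of these works treats a particular model, whereas we bound a whole class of models at once.

The question of whether depth accelerates optimization goes back to Saxe et al. (2014). Arora et al. (2018) exhibited acceleration for $\ell_p$ losses with $p>2$. For the square loss, sufficiently wide linear networks converge at the one-layer rate (Du and Hu, 2019). Hacohen and Weinshall (2022) refined this to a statement about each principal direction. Their theorems concern wide linear networks and the initial phase of a two-layer ReLU model, and do not address scaling laws.

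### 2.2 Related Research Paradigms

In practice, the sharpness under GD with step size $\mu$ rises to about $2/\mu$ and then stays there (Cohen et al., 2021). Our stability assumption allows this behavior, since it asks only that $\mu$ times the sharpness be bounded. We never require the loss to decrease.

Several of our ingredients have antecedents. Ma and Ying (2021) used the multiplicative structure of the first layer to bound input derivatives by sharpness at a minimum. Mulayoff and Michaeli (2020) and Marion and Chizat (2024) bounded the sharpness of the minima of deep linear networks from below. The stability of SGD near a minimum was studied through second moments by Wu et al. (2018), and through Lyapunov exponents by Chemnitz and Engel (2024). Our stability argument is also logarithmic, but it holds along the entire trajectory, without linearization. Finally, Wojtowytsch and E (2020) derived slow rates for the gradient flow of shallow networks from a bound on the growth of their weights.

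## 3 Theoretical Analysis

### 3.1 Notations and Definitions

We work in the principal coordinate system of the data. The input is $x=\Sigma^{1/2}z$, where $z$ has $q$ independent standard Gaussian coordinates, $2\le q\le\infty$, and

$$\Sigma=\mathrm{diag}(d_j),\qquad 1=d_1\ge d_2\ge\dots>0,\qquad \mathrm{tr}\,\Sigma<\infty .$$

Let $z_u=\langle u,z\rangle$, and let $\partial_u$ be the derivative with respect to $z$ in direction $u$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix. The target is $f^*=z_b$, with $|b|\le1$.

**Definition 1 (Hard task).** The *tail* of the target at level $\delta$ is

$$\tau(\delta)=\Big(\sum_{j:\,d_j\le\delta}b_j^2\Big)^{1/2}.$$

For $0<\beta<1$, the task is *$\beta$-hard* if $\tau(\delta)^2\asymp\delta^\beta$ on $(0,1]$.

The standard example is $d_j=j^{-\alpha}$ and $b_j^2\propto j^{-\alpha\beta-1}$, with $\alpha>1$. We only consider levels with $\tau(\delta)>0$. We let $\psi_\delta$ be the unit vector with coordinates $b_j\mathbb 1[d_j\le\delta]/\tau(\delta)$.

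**Definition 2 (Network).** The predictor at time $t$ is $f_t(x)=g_t(W_tx)$. Here $W_t$ is the first layer, with $m$ rows, and $g_t:\mathbb R^m\to\mathbb R$ is the rest of the network. The residual is $r_t=f_t-f^*$, and the back-propagated vector is $p_t(x)=\nabla g_t(W_tx)$. The gradient of the loss $\frac12\|r_t\|^2$ with respect to the first layer is

$$G_t=\mathbb E[\,r_t\,p_t\,x^\top].$$

Put $V_t=W_t\Sigma^{1/2}$. We assume that $\|V_t\|$, $\|r_t\|$ and $\mathbb E|p_t|^2$ are bounded on bounded time intervals. We also assume that the chain rule $\partial_uf_t=\langle p_t,V_tu\rangle$ holds in the weak sense, as it does for smooth networks and ReLU networks.

**Definition 3 (Gradient scale matrix).** $A_t=\mathbb E[\,p_tp_t^\top]$.

In a deep linear network, $p_t^\top$ is the product of all the layers after the first. Then $\|A_t\|$ is the output-side gradient scale matrix of the first layer in Hacohen and Weinshall (2022), which is a scalar when there is one output.

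By *sharpness* we mean the top eigenvalue of the Gauss–Newton matrix $\mathbb E[\nabla_\theta f\,\nabla_\theta f^\top]$, where $\theta$ collects all the parameters. If the first layer has a bias, then $A_t$ is a diagonal block of this matrix. If the network is linear, then $A_t\otimes\Sigma$ is such a block. In both cases $\|A_t\|$ is at most the sharpness.

**Definition 4 (Gradient method).** Let $\mu$ be a finite measure on $[0,N)$, with total mass $T$. The first layer follows a *gradient method with step measure $\mu$* if, for all times $t\le N$,

$$W_t=c(t)\,W_0-\int_{[0,t)}c(t,s)\,G_s\,\mu(ds),\qquad |c(t)|\le1,\quad |c(t,s)|\le 1 .$$

For GD, with or without weight decay, $\mu$ gives step $s$ a mass equal to its step size $\mu_s$. For gradient flow, $\mu$ is Lebesgue measure. The definition places no restriction on $g_t$. The later layers may use any optimizer, and may even be chosen with knowledge of the target.

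**Definition 5 (Initial scale).**

$$\omega(\delta)=\sum_{k\ge0}2^{-k-1}\,\big|W_0(\Sigma/\delta)^{k+1/2}\psi_\delta\big| .$$

The initialization is *moderate* if $\|W_0\|<\infty$, or if $W_0$ has i.i.d. centered entries of finite variance $\sigma_0^2$.

In the first case $\omega(\delta)\le\|W_0\|$. In the second, $\mathbb E\,\omega(\delta)^2\le m\sigma_0^2$, by Jensen's inequality. The initial scale enters our bounds through the ratio of $\omega^2$ to the first-layer step size. In the maximal update parametrization used by Bordelon and Pehlevan (2025), this ratio does not grow with the width.

### 3.2 The PC-Bias of a General Network

The first theorem says that a network whose gradient scale matrix is bounded by $a$ cannot fit, in total time $T$, the components of variance well below $1/(aT)$. Since $g_t$ is arbitrary, it could create large errors early on in order to push the first layer. The bound therefore involves both the current error and the past errors.

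**Theorem 1.** *Let the first layer follow a gradient method with step measure $\mu$, and let $\|A_t\|\le a$ for all $t\le N$. Then for every $\delta\le 1/(8aT)$,*

$$\|r_N\|+4\delta a\int_{[0,N)}\|r_s\|\,\mu(ds)\ \ge\ (1-8\delta aT)\,\tau(\delta)-4\,\omega(\delta)\sqrt{\delta a}. \tag{1}$$

*In particular, for $\delta=1/(16aT)$,*

$$\|r_N\|+\frac1{4T}\int_{[0,N)}\|r_s\|\,\mu(ds)\ \ge\ \frac{\tau(\delta)}2-\frac{\omega(\delta)}{\sqrt T}. \tag{2}$$

**Proof sketch.** The correlation of $f_t$ with $z_{\psi_\delta}$ is at most $\sqrt a\,|V_t\psi_\delta|$. To fit the tail, the vector $V_t\psi_\delta$ must therefore grow. Its speed is at most $\delta\sqrt a\,\|z_ur_t\|$, for a direction $u$ in the tail. In a non-linear network, $r_t$ might concentrate where $z_u$ is large. This requires $r_t$ to have a large derivative in direction $u$, which in turn requires the tail weights to be large already. The resulting inequality closes when $\delta aT\le1/8$. Appendix B.1 gives the details.

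**Non-linear targets.** The proof applies to any $f^*$ in the Gaussian Sobolev space, with $b=\mathbb E[f^*z]$. The only change in (1) is that $8\delta aT\,\tau(\delta)$ becomes $8\delta aT\sup_u\|\partial_uf^*\|$, where $u$ ranges over unit vectors supported on $\{j:d_j\le\delta\}$.

### 3.3 Learning Curves and Their Exponents

Our benchmark is the one-layer model, started at zero and trained with step size $1$. Its error is

$$\|r_t^{\rm lin}\|^2=\sum_jb_j^2(1-d_j)^{2t}.$$

On each individual task, stable training can reduce the area under this curve by at most a constant factor and a logarithmic term. No power law is needed for this comparison.

**Corollary 2.** *Let the first layer be trained by GD with constant step size $\mu$. Suppose that $\mu\|A_t\|\le S$ for all $t\le N$, where $S\ge1$. Then*

$$\sum_{t=0}^N\|r_t\|^2\ \ge\ \frac1{240\,S}\sum_{t=0}^N\|r^{\rm lin}_t\|^2-1-\frac{\|W_0\|^2}{\mu}(1+\log N).$$

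On a hard task the benchmark sum is of order $N^{1-\beta}$, so it dominates the subtracted terms. More generally, Theorem 1 bounds the exponent for each of the usual ways of training the first layer.

**Corollary 3.** *Consider a $\beta$-hard task and a moderate initialization. The following statements hold almost surely, for every architecture.*

*(a) Under GD with step sizes $\mu_t\asymp(1+t)^{-\nu}$, where $0\le\nu<1-\beta$, if $\sup_t\mu_t\|A_t\|<\infty$, then*

$$\limsup_{t\to\infty}\ t^\beta\|r_t\|^2>0 .$$

*(b) Let $W_t=W_0-\sum_{s<t}\mu_{t,s}G_s$, with $|\mu_{t,s}|\le Ct$. If $\sup_t\|A_t\|<\infty$, then*

$$\limsup_{t\to\infty}\ t^{2\beta}\|r_t\|^2>0 .$$

*(c) Under gradient flow, if $\|r_t\|^2=O(t^{-\gamma})$ with $\beta<\gamma<1$, then*

$$\limsup_{t\to\infty}\ \|A_t\|\big/t^{\gamma/\beta-1}>0 .$$

Part (b) covers the heavy ball method and Nesterov's method, with bounded step sizes and any momentum coefficients in $[0,1]$. For Nesterov's method, $W_t$ is the point at which the gradient is evaluated. Both corollaries are proved in Appendix B.2.

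### 3.4 Removing the Stability Assumption

Corollary 3 leaves open whether a network could keep converging while $\mu_t\|A_t\|$ grows without bound. We now show that under SGD this cannot improve the exponent.

A *polynomial network* is $f_\theta(x)=g(Wx;\vartheta)$, where $\theta=(W,\vartheta)$ and $g$ is a polynomial of total degree at most $D$ in all its arguments. It is *linear* if $g(h;\vartheta)$ is linear in $h$. A deep linear network with $L$ layers is an example, with $D=L$, and so is its residual version. Online SGD with batch size $B$ draws fresh inputs $x_{t,1},\dots,x_{t,B}$ at each step and updates

$$\theta_{t+1}=\theta_t-\frac{\mu_t\xi_t}{B}\sum_{i=1}^Br_t(x_{t,i})\,\nabla_\theta f_{\theta_t}(x_{t,i}). \tag{3}$$

The schedule $\mu_t>0$ is deterministic. Layer-wise learning rates are included, since they amount to rescaling $\vartheta$. We treat two cases.

- **(L)** The network is linear and $\xi_t=1$. This is plain SGD.
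- **(P)** The network is any polynomial network, and the $\xi_t$ are independent and uniform on $[\frac12,1]$.

Given $N$, let $\underline\mu=\min_{t<2N}\mu_t$. Define the average error

$$\bar r_N=\frac1N\sum_{t=0}^{2N}\lambda_t\|r_t\|,\qquad \lambda_0=1,\quad\lambda_{t+1}=\sqrt{\mu_t/\underline\mu}.$$

For a constant step size, every $\lambda_t$ equals $1$. Rare divergent runs can dominate the expected loss of (3), so we bound the error of typical runs.

**Theorem 4.** *For every $\eta\in(0,1)$ there is a constant $c>0$ with the following property. Fix an initialization with $r_0\ne0$, and let $N\ge1$ satisfy*

$$N\ge\log\frac1{\|r_0\|},\qquad \omega(1/N)\le c\sqrt{\underline\mu N}\;\tau(1/N).$$

*Then*

$$\Pr\big(\bar r_N\ge c\,\tau(1/N)\big)\ge1-\eta .$$

*In case (L), $c$ depends only on $\eta,D,B$ and $d_2$. In case (P), it depends only on $\eta,D,B$ and $m$.*

**Proof sketch.** The next residual is a polynomial in the fresh randomness, and one of its coefficients has size at least of order $\mu_t\|A_t\|\,\|r_t\|$. Polynomials are anti-concentrated, so each step typically multiplies the error by at least a constant times $1+\mu_t\|A_t\|$. A run that does not blow up must therefore have $\mu_t\|A_t\|=O(1)$ at half of its steps. At the other steps the first layer may move quickly, but each such move is charged to the error at the following step. The argument of Theorem 1 then applies at a stable step. Appendix B.3 gives the details.

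**Corollary 5.** *Consider a $\beta$-hard task, a moderate initialization with $r_0\neq0$, and step sizes $\mu_t\asymp(1+t)^{-\nu}$ with $0\le\nu<1-\beta$. In both cases (L) and (P), almost surely,*

$$\limsup_{t\to\infty}\ t^\beta\|r_t\|^2>0 .$$

Case (L) with $\nu=0$ is the power-law setting of Bordelon and Pehlevan (2025), with noiseless Gaussian data. The improved exponent therefore does not hold there as an asymptotic law in the number of iterations. Increasing the width does not help, because in case (L) the constant in Theorem 4 does not depend on it.

### 3.5 Tightness

**Proposition 6.** *Consider a $\beta$-hard task, with $m=1$ and $W_0=0$.*

*(a) For $g_t(h)=h$, GD with step size $1$ gives $\|r_t\|^2=O(t^{-\beta})$.*

*(b) For $g_t(h)=h$, SGD with step size $1/(6\,\mathrm{tr}\,\Sigma)$ gives $\frac1N\sum_{t<N}\mathbb E\|r_t\|^2=O(N^{-\beta})$.*

*(c) For $g_t(h)=(1+t)^{\rho/2}h$ with $\rho>0$, gradient flow gives $\|A_t\|=(1+t)^\rho$ and $\|r_t\|^2=O(t^{-\beta(1+\rho)})$.*

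The proof is in Appendix B.4. The remaining exponent, $2\beta$, is attained by the one-layer model under the heavy ball method with a Jacobi schedule (see Velikanov and Yarotsky, 2024).

## 4 PC-Bias: Further Implications

**Transient acceleration.** Our results are compatible with simulations that show an improved exponent. Take a deep linear network with $\omega$ of order one and a small constant step size $\mu$. Suppose that its loss follows $(1+\mu t)^{-\gamma}$, with $\beta<\gamma<1$. Theorem 4 allows this only for

$$t=O\big(\mu^{-\gamma/(\gamma-\beta)}\big).$$

This window can be long, and it becomes infinite in the gradient flow limit. It closes when $(\mu t)^{-\gamma}\approx t^{-\beta}$, which is when the network catches up with a one-layer model whose step size is of order one.

**Progressive sharpening.** Suppose that gradient flow attains $\gamma=2\beta/(1+\beta)$. By Corollary 3(c), $\|A_t\|$ is at least of order $t^{(1-\beta)/(1+\beta)}$ along a sequence of times. This is the rate at which the kernel grows in the mean field solution of Bordelon et al. (2025), so no architecture can achieve the same exponent with less sharpening. One could try to follow the flow with a step size that decays at this rate. Since $(1-\beta)/(1+\beta)<1-\beta$, that schedule is covered by Corollaries 3(a) and 5, and the exponent in steps is again at most $\beta$.

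**Depth and conditioning.** Let $q<\infty$ and $d_q=1/\kappa$, and take the target $f^*=z_q$. Suppose that GD with step size $\mu$ keeps $\mu\|A_t\|\le S$ and $\|r_t\|\le2$. Applying (1) with $\delta=1/\kappa$ gives

$$\|r_N\|\ge\tfrac12\qquad\text{whenever}\quad N\le\frac{\kappa}{64S}\quad\text{and}\quad\kappa\ge\frac{256\,S\,\|W_0\|^2}{\mu}.$$

Thus $\Omega(\kappa)$ steps are needed, whatever follows the first layer. Whitening the inputs or preconditioning the first layer does escape these bounds, since either one removes the PC-bias.

## 5 Summary and Discussion

The factorization behind the PC-bias, into a variance and a gradient scale shared by all directions, limits the speed of any network with a dense first layer. On hard Gaussian tasks, the best exponent over all such architectures is $\beta$ under stable GD, and $2\beta$ with momentum. For deep linear networks under SGD, the bound $\beta$ needs no stability assumption, which settles the question of improved exponents in that model.

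The results have several limitations. For non-polynomial networks, including ReLU networks, we use population gradients and assume a bound on $\mu_t\|A_t\|$. The constant in Theorem 4 depends on the batch size, so full-batch GD also needs this assumption. Convolutional first layers, batch normalization and non-Gaussian inputs are not covered. Finally, we measure hardness against the input covariance. A target may be easy in this sense and yet hard for the initial tangent kernel of a non-linear network. Our results do not exclude an improvement over that kernel.

# Appendix

## A Gaussian Variables and Random Polynomials

### A.1 Gaussian Estimates

**Lemma 7.** *If $h$ and $\partial_uh$ are in $L^2$, then $\mathbb E[z_uh]=\mathbb E[\partial_uh]$, and*

$$\|z_uh\|\le|u|\,\|h\|+2\|\partial_uh\| .$$

*If $h$ is a polynomial of degree at most $n$, then also $\|z_uh\|\le(1+2\sqrt n)\,|u|\,\|h\|$.*

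**Proof.** We may assume $|u|=1$. Expand $h=\sum_kh_kH_k(z_u)$, where the $H_k$ are the orthonormal Hermite polynomials and each $h_k$ depends only on the component of $z$ orthogonal to $u$. Both sides of the first identity equal $\mathbb E h_1$. Moreover, $\|\partial_uh\|^2=\sum_kk\|h_k\|^2$. The recurrence $\zeta H_k(\zeta)=\sqrt{k+1}\,H_{k+1}(\zeta)+\sqrt k\,H_{k-1}(\zeta)$ gives

$$\|z_uh\|\le\Big(\sum_k(k+1)\|h_k\|^2\Big)^{1/2}+\Big(\sum_kk\|h_k\|^2\Big)^{1/2}\le\|h\|+2\|\partial_uh\| .$$

For a polynomial, $h_k=0$ when $k>n$, so $\|\partial_uh\|\le\sqrt n\,\|h\|$. ∎

**Lemma 8.** *For every $h\in L^2$, every $u$ and every $\delta$,*

$$|\mathbb E[hp_t]|\le\|A_t\|^{1/2}\|h\|,\qquad\|\partial_uf_t\|\le\|A_t\|^{1/2}|V_tu|, \tag{4}$$

$$\|r_t\|\ge\tau(\delta)-\|A_t\|^{1/2}\,|V_t\psi_\delta| . \tag{5}$$

**Proof.** Every $v\in\mathbb R^m$ satisfies $\|\langle v,p_t\rangle\|^2=v^\top A_tv\le\|A_t\|\,|v|^2$. The two bounds in (4) follow, by Cauchy–Schwarz and by the chain rule respectively. For (5), write $\psi=\psi_\delta$. Since $\|z_\psi\|=1$ and $\mathbb E[f^*z_\psi]=\tau(\delta)$, Lemma 7 gives

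$$\|r_t\|\ge-\mathbb E[r_tz_\psi]=\tau(\delta)-\mathbb E[\partial_\psi f_t].$$

Now apply (4). ∎

### A.2 Anti-Concentration

We use three facts about polynomials.

**(F1)** (Carbery and Wright, 2001, Theorem 8.) There is an absolute constant $C$ with the following property. If $P$ is a non-zero polynomial of degree at most $n$ in a random vector with a log-concave density, then for all $\varepsilon>0$,

$$\Pr\big(|P|\le\varepsilon\,\mathbb E|P|\big)\le Cn\,\varepsilon^{1/n}.$$

The bound does not depend on the dimension. It extends to $q=\infty$ by applying it to the conditional expectations of $P$ given finitely many coordinates. These are polynomials of degree at most $n$, and they converge to $P$ in $L^1$.

**(F2)** If $P$ and $Q$ are two such polynomials and both are non-negative, then $\mathbb E[PQ]\ge c_n\,\mathbb EP\;\mathbb EQ$. Indeed, by (F1) there is $\varepsilon_n>0$ such that, with probability at least $\frac12$, both exceed $\varepsilon_n$ times their means.

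**(F3)** Let $\zeta$ be uniform on $[\frac12,1]$ or standard Gaussian in $\mathbb R^B$. If $F$ is a polynomial of degree at most $n$ in $\zeta$ with values in a Hilbert space, then

$$\mathbb E\|F(\zeta)\|^2\ge c_{n,B}\big(\|F(0)\|^2+\|\partial_1F(0)\|^2\big).$$

For scalar $F$, this holds because the $L^2$ norm is a norm on the finite-dimensional space of such polynomials. The general case follows by summing over an orthonormal basis.

### A.3 One Step of SGD

Let $\mathbb E_t$ and $\Pr_t$ denote conditioning on the history up to $\theta_t$. Put $a_t=\|A_t\|$.

**Lemma 9.** *Under (3), if $r_t\ne0$, then $r_{t+1}\neq0$ almost surely, and*

$$X_t:=\log^+\frac{(1+\mu_ta_t)\|r_t\|}{\|r_{t+1}\|}\qquad\text{satisfies}\qquad\mathbb E_tX_t\le C .$$

*The constant depends only on $D,B,d_2$ in case (L), and only on $D,B$ in case (P).*

**Proof.** We first show that

$$\mathbb E_t\|r_{t+1}\|^2\ge c\,(1+\mu_ta_t)^2\|r_t\|^2. \tag{6}$$

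Let $\Theta(x,x')=\langle\nabla_\theta f_{\theta_t}(x),\nabla_\theta f_{\theta_t}(x')\rangle$ be the tangent kernel.

*Case (L).* Here $p_t$ does not depend on $x$, and $a_t=|p_t|^2$. The kernel is bilinear, so $\Theta(x,x')=z^\top\mathbf Kz'$ for some matrix $\mathbf K$. The first layer contributes $a_t\Sigma$ to $\mathbf K$, and the other parameters contribute a positive semi-definite matrix. Hence $\mathbf K\succeq a_t\Sigma$.

The residual is linear, so $r_t=\|r_t\|\,z_e$ for a unit vector $e$. Write the batch as $z_i=\zeta_ie+z_i^\perp$, with $z_i^\perp$ orthogonal to $e$, and condition on all the $z_i^\perp$. Then $r_{t+1}=F(\zeta)$ is an $L^2$-valued polynomial of degree at most $2D$ in the standard Gaussian vector $\zeta\in\mathbb R^B$. Since $r_t(x_i)=\|r_t\|\zeta_i$,

$$F(0)=r_t,\qquad\partial_1F(0)=-\frac{\mu_t\|r_t\|}B\,\Theta(\Sigma^{1/2}z_1^\perp,\cdot).$$

Choose a unit vector $u\perp e$ in the span of the first two coordinates. Then

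$$\mathbb E\big\|\Theta(\Sigma^{1/2}z_1^\perp,\cdot)\big\|^2=\|\mathbf K(I-ee^\top)\|_F^2\ge|\mathbf Ku|^2\ge(u^\top\mathbf Ku)^2\ge a_t^2d_2^2 .$$

Applying (F3) and averaging over the $z_i^\perp$ gives (6).

*Case (P).* Condition on the batch. Then $r_{t+1}=F(\xi_t)$ is a polynomial of degree at most $D$, with

$$F(0)=r_t,\qquad F'(0)=-\frac{\mu_t}B\sum_{i}r_t(x_i)\,\Theta(x_i,\cdot).$$

The summands are i.i.d. Together with (F2), this gives

$$\mathbb E_t\|F'(0)\|^2\ge\frac{\mu_t^2}B\,\mathbb E_x\big[r_t(x)^2\|\Theta(x,\cdot)\|^2\big]\ge c\,\mu_t^2\|r_t\|^2\;\mathbb E_x\|\Theta(x,\cdot)\|^2 .$$

The last factor is the squared Hilbert–Schmidt norm of the kernel operator. It is at least the square of the top eigenvalue, which equals $\sup_{|\Delta\theta|=1}\mathbb E\langle\nabla_\theta f,\Delta\theta\rangle^2$. Let $v$ be a top unit eigenvector of $A_t$, and let $\Delta\theta$ add $v$ to the first column of $W$. By (F2), the supremum is at least $\mathbb E[\langle v,p_t\rangle^2z_{e_1}^2]\ge c\,a_t$, where $e_1$ is the first coordinate vector. Now (F3) gives (6).

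*Conclusion.* In both cases, $\|r_{t+1}\|^2$ is a polynomial of degree at most $n=2D(2D+1)$ in the fresh randomness, whose law is log-concave. By (6) and (F1), it is almost surely non-zero, and for all $y>0$,

$$\Pr\nolimits_t(X_t>y)\le Cn\,(e^{-2y}/c)^{1/n}.$$

Integrating over $y$ proves the lemma. ∎

## B Supplementary Proofs

### B.1 The PC-Bias of a General Network

**Proof of Theorem 1.** Write $\tau=\tau(\delta)$ and $u_k=(\Sigma/\delta)^k\psi_\delta$. Each $u_k$ is supported on $\{j:d_j\le\delta\}$ and has norm at most $1$. Therefore $\|\partial_{u_k}f^*\|=|\langle b,u_k\rangle|\le\tau$.

Since $x=\Sigma^{1/2}z$ and $\Sigma u_k=\delta u_{k+1}$,

$$G_s\Sigma^{1/2}u_k=\delta\;\mathbb E[\,r_s\,z_{u_{k+1}}\,p_s].$$

By (4) and Lemma 7,

$$|G_s\Sigma^{1/2}u_k|\le\delta\sqrt a\,\|z_{u_{k+1}}r_s\|\le\delta\sqrt a\,\Big(\|r_s\|+2\sqrt a\,|V_su_{k+1}|+2\tau\Big). \tag{7}$$

Define

$$Y_t=\sum_{k\ge0}2^{-k}|V_tu_k|,\qquad Y^*=\sup_{t\le N}Y_t<\infty,\qquad J=\int_{[0,N)}\|r_s\|\,\mu(ds).$$

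Then $Y_0=2\omega(\delta)\sqrt\delta$, and $\sum_k2^{-k}|V_su_{k+1}|\le2Y_s$. Multiply (7) by $2^{-k}$, sum over $k$, and use Definition 4. This gives

$$Y^*\le Y_0+2\delta\sqrt a\,J+4\delta aT\,Y^*+4\delta\sqrt a\,T\tau .$$

Since $4\delta aT\le\frac12$, it follows that

$$\sqrt a\,Y^*\le4\omega(\delta)\sqrt{\delta a}+4\delta aJ+8\delta aT\tau .$$

By (5), $\|r_N\|\ge\tau-\sqrt a\,Y^*$, which yields (1). Substituting $\delta=1/(16aT)$ yields (2). ∎

### B.2 Learning Curves and Their Exponents

**Proof of Corollary 2.** For each $1\le n\le N$, apply (2) at horizon $n$, with $a=S/\mu$ and $T=\mu n$. After squaring,

$$\frac14\,\tau\Big(\frac1{16Sn}\Big)^2\le3\|r_n\|^2+\frac3{16}\Big(\frac1n\sum_{s<n}\|r_s\|\Big)^2+\frac{3\|W_0\|^2}{\mu n}.$$

By Hardy's inequality, the squared averages sum over $n$ to at most $4\sum_s\|r_s\|^2$. Therefore

$$\sum_{t=0}^N\|r_t\|^2\ge\frac1{15}\sum_{n=1}^N\tau\Big(\frac1{16Sn}\Big)^2-\frac{\|W_0\|^2}\mu(1+\log N).$$

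Exchanging the order of summation,

$$\sum_{n=1}^N\tau\Big(\frac1{16Sn}\Big)^2=\sum_jb_j^2\min\Big\{N,\Big\lfloor\frac1{16Sd_j}\Big\rfloor\Big\}\ge\frac1{16S}\sum_jb_j^2\min\Big\{N+1,\frac1{d_j}\Big\}-1 .$$

The claim follows because $\sum_{t=0}^N(1-d_j)^{2t}\le\min\{N+1,1/d_j\}$. ∎

**Proof of Corollary 3.** For a moderate initialization and any deterministic sequence $\delta_N$, Fatou's lemma gives

$$\liminf_{N\to\infty}\omega(\delta_N)<\infty\qquad\text{almost surely}. \tag{8}$$

We use (8) for countably many sequences only. In each part we apply (2) along a subsequence on which $\omega(\delta_N)$ is bounded.

(a) For some integer $n$, we may take $a=nN^\nu$ for all $N$. Then $T\asymp N^{1-\nu}$ and $\delta_N\asymp1/N$. Since $1-\nu>\beta$, the right side of (2) is at least $cN^{-\beta/2}$ for large $N$. If $\|r_t\|=o(t^{-\beta/2})$, then the left side is $o(N^{-\beta/2})$, because $\nu+\beta/2<1$. This is a contradiction.

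(b) We may take $C$ and $a$ to be integers. Definition 4 holds with mass $CN$ at each step, so $T=CN^2$ and $\delta_N\asymp N^{-2}$. The right side of (2) is at least $cN^{-\beta}-O(1/N)$. If $\|r_t\|=o(t^{-\beta})$, then the left side is $o(N^{-\beta})$, because $\beta<1$. This is a contradiction.

(c) Suppose that $\|A_t\|=o(t^{\gamma/\beta-1})$. For each rational $\varepsilon>0$ and all large $N$, we may take $a=\varepsilon N^{\gamma/\beta-1}$ and $T=N$. The right side of (2) is then at least

$$c\,\varepsilon^{-\beta/2}N^{-\gamma/2}-O(N^{-1/2}),$$

with $c$ independent of $\varepsilon$. Since $\gamma<1$, the left side is at most $C'N^{-\gamma/2}$, with $C'$ independent of $\varepsilon$. For small $\varepsilon$ this is a contradiction. ∎

### B.3 Removing the Stability Assumption

**Proof of Theorem 4.** Put $\delta=1/N$, $\tau=\tau(\delta)$, $\psi=\psi_\delta$ and $v_t=V_t\psi$. By Definition 5, $|v_0|\le2\omega(\delta)/\sqrt N$. All sums below run over $0\le t<2N$.

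*Step 1: the movement of the first layer.* By (3),

$$v_{t+1}-v_t=-\frac{\mu_t\xi_t}B\sum_{i=1}^Br_t(x_{t,i})\,p_t(x_{t,i})\,\langle\Sigma\psi,z_{t,i}\rangle,\qquad|\Sigma\psi|\le\delta .$$

Cauchy–Schwarz and Lemma 7 give

$$\mathbb E_t|v_{t+1}-v_t|\le(1+2\sqrt D)\,\mu_t\,\delta\,(\mathrm{tr}A_t)^{1/2}\|r_t\| .$$

In case (L), $\mathrm{tr}A_t=a_t$. In case (P), $\mathrm{tr}A_t\le ma_t$. Define

$$M_t=\lambda_{t+1}(1+\mu_ta_t)\|r_t\|,\qquad Z_t=\frac{|v_{t+1}-v_t|}{\delta\sqrt{\underline\mu}\,M_t}.$$

Since $\mu_t\sqrt{a_t}\le\sqrt{\underline\mu}\,\lambda_{t+1}(1+\mu_ta_t)$, we have $\mathbb E_tZ_t\le C$. By Lemma 9, also $\mathbb E_tX_t\le C$. Here $C\ge1$ depends only on the quantities listed in the theorem. The definition of $X_t$ gives

$$\lambda_{t+1}\|r_{t+1}\|\ge M_te^{-X_t}. \tag{9}$$

*Step 2: a likely event.* Set

$$K=\frac{3C}\eta,\qquad S=e^{2(K+1)},\qquad Q=\frac{N\tau}{4K\sqrt S},\qquad c=\frac{e^{-K}}{8K\sqrt S}.$$

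Define weights recursively by

$$w_t=\min\Big\{\frac{M_t}Q,\ 1-\sum_{s<t}w_s\Big\}.$$

Each $w_t$ is non-negative and is determined by the history up to $\theta_t$, and $\sum_tw_t\le1$. By Markov's inequality, with probability at least $1-\eta$, all of the following hold:

$$\frac1{2N}\sum_tX_t\le K,\qquad\sum_tw_tX_t\le K,\qquad\sum_tw_tZ_t\le K. \tag{10}$$

Assume (10), and suppose for contradiction that $\bar r_N<c\tau$.

*Step 3: there is a stable step with a small error.* Since $\bar r_N\le1$ and $\lambda_t\ge1$, we have $\|r_{2N}\|\le N$. Telescoping the definition of $X_t$ gives

$$\sum_t\log(1+\mu_ta_t)\le\sum_tX_t+\log\frac{\|r_{2N}\|}{\|r_0\|}\le2N(K+1).$$

Hence at least $N$ of the $2N$ steps satisfy $\mu_ta_t\le S$. The errors at these steps sum to at most $N\bar r_N$. One of them, $t^*$, therefore satisfies

$$a_{t^*}\le S/\underline\mu,\qquad\|r_{t^*}\|\le\bar r_N<c\tau. \tag{11}$$

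*Step 4: the first layer has barely moved.* Suppose that $\sum_tM_t\ge Q$. Then $\sum_tw_t=1$. By (9), Jensen's inequality and (10),

$$N\bar r_N\ge\sum_tM_te^{-X_t}\ge Q\sum_tw_te^{-X_t}\ge Qe^{-K}=2cN\tau ,$$

which contradicts $\bar r_N<c\tau$. Thus $\sum_tM_t<Q$, and so $w_t=M_t/Q$ for every $t$. It follows that

$$\sum_t|v_{t+1}-v_t|=\delta\sqrt{\underline\mu}\;Q\sum_tw_tZ_t\le\frac\tau4\sqrt{\underline\mu/S}.$$

The hypothesis on $\omega$ gives $|v_0|\le2c\tau\sqrt{\underline\mu}\le\frac\tau4\sqrt{\underline\mu/S}$. Hence $|v_{t^*}|\le\frac\tau2\sqrt{\underline\mu/S}$.

By (5) and the first part of (11), $\|r_{t^*}\|\ge\tau/2$. This contradicts the second part of (11). ∎

**Proof of Corollary 5.** Condition on the initialization, and fix $\eta\in(0,1)$. By (8), there is a sequence of horizons $N\to\infty$ along which $\omega(1/N)$ is bounded. Since

$$\sqrt{\underline\mu N}\;\tau(1/N)\asymp N^{(1-\nu-\beta)/2}\to\infty,$$

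Theorem 4 applies to all large $N$ in this sequence.

Let $\mathcal E$ be the event that $\|r_t\|=o(t^{-\beta/2})$. We have $\lambda_t\le C\,(N/(1+t))^{\nu/2}$ and $(\nu+\beta)/2<1$, so $\bar r_N=o(N^{-\beta/2})$ on $\mathcal E$. On $\mathcal E$, therefore, $\bar r_N<c\,\tau(1/N)$ for all large $N$. Fatou's lemma gives $\Pr(\mathcal E)\le\eta$, and $\eta$ was arbitrary. ∎

### B.4 Tightness

**Proof of Proposition 6.** Group the eigenvalues above $1/n$ into dyadic bands, and use $\tau(\delta)^2\le C\delta^\beta$ with $\beta<1$. This gives

$$\sum_jb_j^2\min\Big\{1,\frac1{nd_j}\Big\}\le\tau(1/n)^2+\sum_{k\ge0}2^{-k}\,\tau(2^{k+1}/n)^2=O(n^{-\beta}). \tag{12}$$

(a) This follows from (12), because $(1-d)^{2t}\le\min\{1,1/(td)\}$.

(b) We use the standard regret argument. Let $U$ be the row vector with entries $b_jd_j^{-1/2}\mathbb 1[d_j>1/N]$, and put $\tau=\tau(1/N)$. The predictor $Ux$ has error $\tau$. By convexity,

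$$2\langle G_t,W_t-U\rangle\ge\|r_t\|^2-\tau^2.$$

The stochastic gradient has second moment at most $\mathbb E[r_t(x)^2|x|^2]\le3\,\mathrm{tr}\Sigma\,\|r_t\|^2$. With $\mu=1/(6\,\mathrm{tr}\,\Sigma)$, we obtain

$$\mathbb E_t|W_{t+1}-U|^2\le|W_t-U|^2-\frac\mu2\|r_t\|^2+\mu\tau^2 .$$

Summing over $t<N$ gives

$$\frac1N\sum_{t<N}\mathbb E\|r_t\|^2\le\frac{2|U|^2}{\mu N}+2\tau^2,$$

which is $O(N^{-\beta})$ by (12).

(c) Let $a=(1+t)^\rho$, and change time to $\sigma=\int_0^t(1+t')^\rho\,dt'$. In the new time, $a(\sigma)=(1+(1+\rho)\sigma)^{\rho/(1+\rho)}$. Thus $1\le a(\sigma)/a(s)\le\sigma/s$ for $0<s\le\sigma$.

The $j$-th entry of $V$ obeys $dV_j/d\sigma=-d_jV_j+d_jb_j/\sqrt a$. Hence the coefficient of $z_j$ in $f_t$ is $b_jy_j$, where

$$y_j=\int_0^\sigma d_j\,e^{-d_j(\sigma-s)}\sqrt{a(\sigma)/a(s)}\;ds .$$

Using the two bounds on the ratio,

$$1-e^{-d_j\sigma}\le y_j\le\int_0^\sigma d_j\,e^{-d_j(\sigma-s)}\sqrt{\sigma/s}\;ds\le\min\Big\{2d_j\sigma,\ 1+\frac C{d_j\sigma}\Big\}.$$

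The first bound in the minimum follows by dropping the exponential. The second follows by splitting the integral at $s=\sigma/2$, and using $\sqrt{\sigma/s}\le1+(\sigma-s)/\sigma$ on the upper half.

Therefore $(1-y_j)^2\le C\min\{1,1/(d_j\sigma)\}$. By (12),

$$\|r_t\|^2=\sum_jb_j^2(1-y_j)^2=O(\sigma^{-\beta})=O\big(t^{-\beta(1+\rho)}\big).\qquad∎$$
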